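# Dimension-Free Sample Size Bounds for Stochastic Convex Programs with Conditional-Value-at-Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of samples needed for the solution of a sampled convex program to satisfy $m$ true Conditional-Value-at-Risk (CVaR) constraints at level $\beta$. The losses are bounded, convex and Lipschitz, the domain has diameter at most one, and a strictly feasible point exists. We tighten the constraints by $\varepsilon$, subtract a small quadratic term from the objective, and taper the weights of the CVaR estimator. For any fixed confidence level, $1/((1-\beta)\varepsilon^2)$ samples, up to logarithmic factors, then give a feasible and nearly optimal solution. The bound is independent of the number of variables, and no method can improve it by more than logarithmic factors. The taper cannot be omitted. With $\beta=1/2$ and polynomially many variables and constraints, the same procedure with the usual estimator can require order $\varepsilon^{-5/2}/\log(1/\varepsilon)$ samples.

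## 1. Introduction

We study the stochastic convex program

$$
\text{(P)}\qquad \max\ h(x)\quad\text{subject to}\quad R_j(x):=\mathrm{CVaR}_\beta[g_j(\xi,x)]\le b_j\ \ (j=1,\dots,m),\qquad x\in D .
$$

Here $D\subset\mathbf R^n$ is compact and convex, and $h$ is continuous and concave. Throughout, each loss $g_j(\xi,x)$ takes values in $[0,1]$, is measurable in $\xi$, and is convex and 1-Lipschitz in $x$ for the Euclidean norm. We assume no smoothness and no density. In portfolio selection, for example, $x$ is an allocation and the constraints are separate risk limits.

Write $p=1-\beta\in(0,1]$. We use the standard representations (see Rockafellar and Uryasev (2002))

$$
\mathrm{CVaR}_\beta[Y]=\min_a\Big\{a+\tfrac1pE(Y-a)^+\Big\}=\max\Big\{\tfrac1pE[\tau Y]:0\le\tau\le1,\ E\tau=p\Big\}.\tag{1}
$$

The case $\beta=0$ gives expected-value constraints.

In practice, one draws $N$ samples and replaces each $R_j(x)$ by the average of the $pN$ largest sampled losses. Huang and Subramanian (2008) solve the resulting problem by Iterative Estimation Maximization (IEM). They also propose tightening the constraint by $\varepsilon$ and taking $N$ proportional to

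$$
\frac{1}{(1-\beta)\varepsilon^2}.\tag{2}
$$

This rule is attractive because it does not involve $n$. Its derivation, however, applies a limit theorem for a fixed decision to a decision computed from the same samples. An optimizer can exploit sampling error, and it has more ways to do so when $n$ is large.

We prove that the order (2) is attainable in every dimension, up to logarithmic factors, for fixed confidence and under strict feasibility. If $h$ is strongly concave with a fixed modulus and the feasibility margin is fixed, the usual sample approximation attains it. For a general concave $h$ on a domain of unit diameter, two changes suffice. We subtract a quadratic term whose cost is of the same order as that of the tightening. We also let the weights of the sorted losses fall to zero gradually, over about $\sqrt{pN}$ positions. For expected-value constraints, the second change has no effect. For CVaR constraints, we show that omitting it can increase the sample size by a power of $1/\varepsilon$.

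Wang and Ahmed (2008) bound the sample size for expected-value and CVaR constraints by uniform convergence, which costs a factor of $n$. Oliveira and Thompson (2023) localize such bounds, but retain the metric entropy of a set of nearly optimal points. For a known feasible set and a sampled objective, Shalev-Shwartz et al. (2009) and Liu and Tong (2024) obtain dimension-free bounds from strong convexity. Without it, dependence on $n$ is unavoidable for general sample minimizers (Feldman (2016); see also Carmon et al. (2024)).

Zhang et al. (2021) treat saddle point problems that are strongly convex and strongly concave, or are regularized on both sides. The Lagrangian of (P) is linear in its multipliers, and regularizing them softens the constraints. Stochastic gradient methods give dimension-free guarantees for expected-value constraints (Lan and Zhou (2020)) and for CVaR objectives (Levy et al. (2020)), but these do not apply to the solution of the sampled program. For estimating a single CVaR, the order (2) is known to be optimal; see Li (2026). Smoothed CVaR estimators go back at least to Scaillet (2004), and Chen (2008) found that smoothing does not improve accuracy for a fixed loss.

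Our main step is to bound the mean-square sensitivity of the constrained solution by its own estimation error. We then bound the estimation error by that sensitivity, and solve the two inequalities together.

Section 2 describes the approximation and proves the first inequality. Section 3 proves the second and derives the sample size. Section 4 gives lower bounds, and Section 5 concludes. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## 2. Tapered Sample Approximation

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and assume that $k=pN$ is an integer with $k\ge2$. Let $T_{j,l}(x)$ be the sum of the $l$ largest values among $g_j(\xi_1,x),\dots,g_j(\xi_N,x)$, padded with zeros if $l>N$. For an integer width $1\le w\le\lceil\sqrt k\rceil$, define

$$
\hat R_j(x)=\frac1{kw}\sum_{l=k}^{k+w-1}T_{j,l}(x).\tag{3}
$$

This function is convex, and

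$$
0\le \hat R_j(x)-T_{j,k}(x)/k\le 2/\sqrt k .\tag{4}
$$

Width $w=1$ gives the usual estimator. For $\beta=0$, every width gives the sample mean.

The procedure below takes a tolerance $\varepsilon$, a feasibility margin $\rho$, and any point $x_0\in D$.

---

Tapered Sample Approximation:

1. Draw $N$ samples, shared by all constraints.
2. Form the estimators (3) with $w=\lceil\sqrt k\rceil$.
3. Maximize $h(x)-(\varepsilon/\rho)\|x-x_0\|^2$ over $x\in D$, subject to $\hat R_j(x)\le b_j-\varepsilon$ for all $j$.

---

In (3), the $r$-th largest loss has weight $k^{-1}\min\{1,(k+w-r)^+/w\}$. An IEM cut is therefore still obtained by one sort.

A sampled program can be infeasible, so we first analyze an exact penalty form. Let $f$ be continuous and $\mu$-strongly concave on $D$, let $\Lambda>0$, and fix any numbers $b'_j$. Let $\hat x$ be the unique maximizer in

$$
v=\max_{x\in D}\Big\{f(x)-\Lambda\max_j\big(\hat R_j(x)-b'_j\big)^+\Big\}.\tag{5}
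$$

Set

$$
\kappa=\Lambda/\mu,\qquad G=\max_j|\hat R_j(\hat x)-R_j(\hat x)| .
$$

Let $\xi'_1,\dots,\xi'_N$ be a second independent sample. A superscript $i$ means that $\xi_i$ has been replaced by $\xi'_i$. We measure sensitivity by

$$
V=\sum_{i=1}^NE\|\hat x-\hat x^i\|^2,
$$

a multiple of the on-average stability used by Lei and Ying (2020).

**Proposition 1:** The solution of (5) satisfies

$$
V\le4\kappa\Big(EG+\frac1w\Big)+\frac{100\kappa^2}{k}.
$$

**Proof:** Fix the sample $S=(\xi_1,\dots,\xi_N)$ and append $w$ dummy items with identically zero losses. For a ranking $\pi$ of the $N+w$ items, let $F_{j\pi}(x)$ be the expression (3) with $T_{j,l}$ replaced by the total loss of the first $l$ items. Each $F_{j\pi}$ is convex, and $\hat R_j=\max_\pi F_{j\pi}$.

By the minimax theorem, there are multipliers $\lambda_{j\pi}\ge0$, with sum at most $\Lambda$, such that $\hat x$ maximizes

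$$
f(x)-\sum_{j,\pi}\lambda_{j\pi}\big(F_{j\pi}(x)-b'_j\big)\tag{6}
$$

over $D$, with value $v$. Moreover, $\lambda_{j\pi}>0$ implies $F_{j\pi}(\hat x)=\hat R_j(\hat x)$. Reordering positions of equal weight does not change $F_{j\pi}$, so we may assume that each such $\pi$ sorts the losses at $\hat x$ in descending order.

Put $d_i=\|\hat x-\hat x^i\|$. By strong concavity, the value of (6) at $\hat x^i$ is at most $v-\mu d_i^2/2$. Also, $v^i\le f(\hat x^i)-\sum\lambda_{j\pi}(\hat R^i_j(\hat x^i)-b'_j)$. Hence

$$
\frac\mu2d_i^2\le v-v^i+\sum_{j,\pi}\lambda_{j\pi}\big[F_{j\pi}(\hat x^i)-\hat R_j^i(\hat x^i)\big].\tag{7}
$$

Fix $(j,\pi)$ with a positive multiplier. Let $y_1\ge y_2\ge\cdots$ be the sorted losses at $\hat x$, let $r_i$ be the rank of sample $i$, and put $y'_i=g_j(\xi'_i,\hat x)$. By (1), there are weights $\tau_i\in[0,1]$, depending on $S$ and $\xi'_i$, with

$$
E[\tau_i\mid S]=p,\qquad E[\tau_iy'_i\mid S]=pR_j(\hat x).
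$$

For $k\le l<k+w$, we bound $T^i_{j,l}(\hat x^i)$ from below by a mixture of two sums of $l$ items. Start with the first $l$ items of $\pi$.

- If $r_i>l$, keep this set with weight $1-\tau_i$, and replace its last item by $\xi'_i$ with weight $\tau_i$.
- If $r_i\le l$, replace $\xi_i$ by the item of rank $l+1$ with weight $1-\tau_i$, and by $\xi'_i$ with weight $\tau_i$.

A difference of two losses changes by at most $2d_i$ between $\hat x$ and $\hat x^i$. Since $y_{l+1}\le y_l$, the total loss of the first $l$ items at $\hat x^i$ exceeds $T^i_{j,l}(\hat x^i)$ by at most

$$
(y_{r_i}-y_{l+1})\mathbf 1[r_i\le l]+\tau_i(y_l-y'_i)+2d_i\big(\mathbf 1[r_i\le l]+\tau_i\big).
$$

Sum over $i$ and take expectations given $S$. Write $V_S=\sum_iE[d_i^2\mid S]$. By the Cauchy–Schwarz inequality, the result is at most

$$
T_{j,l}(\hat x)-ly_{l+1}+ky_l-kR_j(\hat x)+2(\sqrt l+\sqrt k)\sqrt{V_S}.
$$

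Now use $k\le l\le2k$ and $y_{l+1}\ge0$, divide by $k$, and average over $l$. The differences $y_l-y_{l+1}$ telescope and total at most one. Therefore

$$
\sum_iE\big[F_{j\pi}(\hat x^i)-\hat R_j^i(\hat x^i)\,\big|\,S\big]\le G+\frac1w+5\sqrt{V_S/k}.
$$

Insert this into (7) and take expectations. Since $Ev=Ev^i$,

$$
V\le2\kappa\big(EG+1/w+5\sqrt{V/k}\big).
$$

The claim follows from $10\kappa\sqrt{V/k}\le V/2+50\kappa^2/k$. $\square$

The taper enters through the telescoping sum. Without it, we are left with the single gap $y_k-y_{k+1}$, and the multipliers may concentrate on constraints for which this gap is large.

## 3. Bound on Sample Size

Set $t=\log(mk^3)$. The next result adapts the recursive splitting of the sample used by Bousquet et al. (2020), following Feldman and Vondrák (2019). Their bounds assume uniform stability. Here mean-square stability suffices, and the bound depends on $N$ and $\beta$ only through $k$.

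**Proposition 2:** Let $X\in D$ be a measurable symmetric function of $\xi_1,\dots,\xi_N$, and let $V=\sum_iE\|X-X^i\|^2$. Then

$$
E\max_j\Big|\frac{T_{j,k}(X)}k-R_j(X)\Big|\le C\sqrt{\frac tk}\,\big(1+\sqrt V\log k\big).
$$

**Proof:** The error is at most one, so assume $k\ge16t$. Let $J$ be the largest integer with $k/2^J\ge16t$. Split $\{1,\dots,N\}$ recursively into nearly equal halves, down to depth $J$. This gives a tree with at most $k$ blocks. Every block $B$ has $p|B|\ge8t$, and every leaf has $p|B|\le64t$. The parent $B^+$ of $B$ has size at most $3|B|$.

Let $X^B$ be the result of replacing $\xi_i$ by $\xi'_i$ for all $i\in B$, and put $d_B=\|X-X^B\|$. Apply the Efron–Stein inequality to each coordinate of $X$, conditionally on the samples outside $B$. By symmetry,

$$
Ed_B^2\le\sum_{i\in B}E\|X-X^i\|^2=|B|V/N.\tag{8}
$$

We suppress the index $j$. Define

$$
Q(x)=\min\{a\in[0,1]:\Pr[g(\xi,x)>a]\le2p\},\qquad \ell_u(\xi,x)=(g(\xi,x)-Q(x)-u)^+
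$$

for $u\in[0,1]$. The function $Q$ is 1-Lipschitz, and $\Pr[g(\xi,x)\ge Q(x)]\ge\min\{1,2p\}$. The function $\ell_u$ is 2-Lipschitz in $x$ and is nonzero with probability at most $2p$. Its mean $\bar\ell_u(x)$ is therefore $8p$-Lipschitz. The minimum in (1) is attained in $[Q(x),1]$, so

$$
kR(x)=kQ(x)+\min_{0\le u\le1}\{ku+N\bar\ell_u(x)\}.\tag{9}
$$

Put $Z_B(x)=\sum_{i\in B}(\ell_u(\xi_i,x)-\bar\ell_u(x))$. Choose weights $q_i\in[0,1]$, equal on tied losses, with $\sum q_i=k$ and $\sum q_ig(\xi_i,X)=T_k(X)$. We claim that, with probability at least $1-7/k$, the following hold for all $j$ and all $u\in\{0,1/k,\dots,1\}$.

a. In each leaf $B$, at least $p|B|$ samples satisfy $g(\xi_i,X^B)\ge Q(X^B)$, and at most $4p|B|$ satisfy this strictly.

b. In each leaf $B$, $\sum_{i\in B}q_i\le4p|B|$.

c. At the root, $|Z_B(X^B)|\le3\sqrt{kt}$. At every other block,

$$
|Z_B(X^B)-Z_B(X^{B^+})|\le7\sqrt{p|B|t}\;\|X^B-X^{B^+}\|.
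$$

The samples in $B$ are independent of $(X^B,X^{B^+})$. By Chernoff's bound, each inequality in (a) thus fails with probability at most $e^{-t}$. The weights $q_i$ are exchangeable and have average $p$. Chernoff's bound also holds for sampling without replacement (Hoeffding (1963), Theorem 4), so the same estimate applies to (b).

For (c), write $e=\|X^B-X^{B^+}\|$. Conditionally, the summands are independent, centered, bounded by $4e$, and of variance at most $16pe^2$. At the root they are bounded by one and have variance at most $2p$. By Bernstein's inequality, each inequality in (c) fails with probability at most $2\exp(-t)$. A union bound proves the claim.

Assume (a)–(c), and define

$$
H(u)=\sum_{B\text{ leaf}}\sum_{i\in B}\ell_u(\xi_i,X^B),\qquad W=\sum_{B\text{ leaf}}p|B|d_B,
$$

$$
\Gamma=3\sqrt{kt}+7\sum_{B\ne\text{root}}\sqrt{p|B|t}\,(d_B+d_{B^+}).
$$

Telescoping (c) along the tree gives $|\sum_{B\text{ leaf}}Z_B(X^B)|\le\Gamma$. Hence $|H(u)-N\bar\ell_u(X)|\le\Gamma+8W$ on the grid. Rounding $u$ upward to the grid increases $ku+H(u)$ and $ku+N\bar\ell_u(X)$ by at most one. By (9), the quantity

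$$
U=kQ(X)+\min_{0\le u\le1}\{ku+H(u)\}
$$

therefore satisfies $|U-kR(X)|\le\Gamma+8W+1$.

We next show that $|T_k(X)-U|\le8W$. For every $u$, (b) gives

$$
T_k(X)\le kQ(X)+ku+\sum_iq_i\ell_u(\xi_i,X)\le kQ(X)+ku+H(u)+8W.
$$

For the other direction, put $e_i=g(\xi_i,X^B)-Q(X^B)$, where $B$ is the leaf containing $i$. By (a), we can mark between $p|B|$ and $4p|B|$ indices in each leaf, so that marked indices have $e_i\ge0$ and the others have $e_i\le0$. At least $k$ indices are marked. Take the $k$ with the largest $e_i$, and let $u$ be the smallest of these values. Their $e_i$ sum to $ku+H(u)$. Since $g(\xi_i,X)\ge Q(X)+e_i-2d_B$, we obtain $T_k(X)\ge U-8W$.

The expected error is thus at most $(E\Gamma+16EW+8)/k$. By (8), each level of the tree contributes at most $20\sqrt{ktV}$ to $E\Gamma$, and $EW\le8\sqrt{ktV}$. Since $J\le\log_2k$, the result follows. $\square$

**Theorem 1:** For every $n$ and every $1\le w\le\lceil\sqrt k\rceil$, the solution of (5) satisfies

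$$
EG\le C\left(\sqrt{\frac tk}+\sqrt{\frac{\kappa t\log^2k}{wk}}+\frac{\kappa t\log^2k}{k}\right).
$$

In particular,

$$
EG\le C\sqrt{\frac{(1+\kappa)\,t\log^2k}{k}}\qquad\text{if }w=1,\tag{10}
$$

$$
EG\le C\left(\sqrt{\frac tk}+\frac{\kappa t\log^2k}{k}\right)\qquad\text{if }w=\lceil\sqrt k\rceil.\tag{11}
$$

**Proof:** The maximizer $\hat x$ is unique, and hence symmetric in the samples. Put $L=\log k$. Proposition 2 and (4) give $EG\le a+aL\sqrt V$, with $a=C\sqrt{t/k}$. Proposition 1 gives

$$
\sqrt V\le2\sqrt{\kappa EG}+2\sqrt{\kappa/w}+10\kappa/\sqrt k .
$$

Since $2aL\sqrt{\kappa EG}\le EG/2+2a^2L^2\kappa$, we find

$$
EG\le2a+4aL\sqrt{\kappa/w}+4a^2L^2\kappa+20aL\kappa/\sqrt k .
$$

This is the first claim. For (10), either $\kappa tL^2/k$ is at most its square root, or the bound follows from $G\le2$. For (11), the middle term is at most the geometric mean of $1/\sqrt k$ and $\kappa tL^2/k$. $\square$

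In (11), $\kappa$ can be nearly as large as $\sqrt k$ without affecting the rate. This leaves room for a very weak quadratic term.

**Theorem 2:** Suppose that $D$ has diameter at most one, $\max_Dh-\min_Dh\le1$, and some $x^\circ\in D$ satisfies $R_j(x^\circ)\le b_j-\rho$ for all $j$. Let $0<\varepsilon\le\rho/4$ and $0<\delta<1$. If

$$
N\ge\frac{C\log(mk^3)\log^2k}{(1-\beta)\,\varepsilon^2\delta^2},\tag{12}
$$

then, with probability at least $1-\delta$, Tapered Sample Approximation returns a point that is feasible for (P) and whose objective is within $3\varepsilon/\rho$ of the optimum.

**Proof:** In (5), take

$$
f(x)=h(x)-(\varepsilon/\rho)\|x-x_0\|^2,\qquad b'_j=b_j-\varepsilon,\qquad\Lambda=3/\rho.
$$

Then $\mu=2\varepsilon/\rho$ and $\kappa=3/(2\varepsilon)$. Let $x^*$ solve (P), and put $\bar x=x^*+(2\varepsilon/\rho)(x^\circ-x^*)$.

By (11) and (12), $EG\le\delta\varepsilon/3$. The same bound holds for the largest estimation error at each of $x^\circ$ and $\bar x$, by (4) and Proposition 2 with constant $X$. By Markov's inequality, all three errors are at most $\varepsilon$ with probability at least $1-\delta$. Assume that this happens.

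Then $\hat R_j(x^\circ)\le b'_j-\rho/2$ for all $j$. Suppose that a point $x$ has largest sampled violation $s>0$. Moving it a fraction $s/(s+\rho/2)$ of the way to $x^\circ$ removes the violation. Since $f$ varies by at most $5/4$, this lowers $f$ by at most $5s/(2\rho)<\Lambda s$. Hence $\hat x$ has no sampled violation, and it is the solution of Step 3.

Finally, $R_j(\hat x)\le\hat R_j(\hat x)+\varepsilon\le b_j$. By convexity, $R_j(\bar x)\le b_j-2\varepsilon$, so $\bar x$ is feasible in Step 3. Therefore

$$
h(\hat x)\ge f(\hat x)\ge f(\bar x)\ge h(x^*)-3\varepsilon/\rho.\qquad\square
$$

If $h$ is already $\mu$-strongly concave, we may omit the quadratic term and take $\kappa=3/(\mu\rho)$. Using (10), the same proof then applies to the usual estimator, with (12) multiplied by $1+\kappa$.

## 4. Lower Bounds on Sample Size

A standard two-point argument shows that the order (2) is necessary for every method.

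**Proposition 3:** Let $\rho=1/4$ and $\varepsilon\le1/26$. Any method that achieves the conclusion of Theorem 2 with probability $0.9$ on all admissible problems needs $N\ge c/((1-\beta)\varepsilon^2)$ samples.

**Proof:** Take $D=[0,1]$, $h(x)=x$, $g(\xi,x)=(x+\xi)/2$ and $b=1/2$. Let $\xi$ be Bernoulli with mean $q=p/2$ or $q=p(1/2-13\varepsilon)$. The point $0$ has margin at least $1/4$, and the optimum is $1-q/p$. The acceptable outputs in the two cases are disjoint. The relative entropy of the second law with respect to the first is at most $676p\varepsilon^2$ per sample. Pinsker's inequality gives the claim. $\square$

We now show that the usual estimator does not satisfy (11). It allows a pair of constraints to detect whether an event contains exactly $k$ samples. Many such pairs together encode part of the sample in the solution. One further constraint, a maximum of affine functions in the style of Feldman (2016), exploits this information.

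**Theorem 3:** Let $\beta=1/2$ and $w=1$. Let $N\ge C$ be even, and let $C/N\le\mu\le1/(C\log N)$. There is a problem (P) with $m,n\le N^2$, a linear objective, and all $b_j=1/2$, that satisfies the assumptions of Theorem 2 with $\rho=1/16$ and has the following property. With probability at least $3/4$, the maximizer of $h-\frac\mu2\|\cdot\|^2$ subject to $\hat R_j\le1/2$ violates a true constraint by at least

$$
c\min\left\{\frac1{\sqrt{\mu N}},\ \frac1{\mu^{3/2}N\log N}\right\}.\tag{13}
$$

**Proof:** Let $C_1$ be a large constant, and set

$$
s=\min\left\{\frac N4,\ \frac{\sqrt N}{4C_1\mu\log N}\right\},\qquad M=\lceil C_1s\sqrt N\log N\rceil .
$$

For sufficiently large $C$, we have $s\ge40\sqrt N$, $M\le N/(2\mu)$ and $2M+1\le N^2$.

With probability $s/N$, let $\xi$ be uniform on $\Omega=\{1,\dots,N^3\}$. Otherwise, let it be one of two equally likely symbols $+$ and $-$. The *state* of a sample is $(T,\Delta)$, where $T$ is the set of observed elements of $\Omega$ and $\Delta$ is the number of plus symbols less the number of minus symbols. Call a state *typical* if

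$$
s/2\le|T|\le2s,\qquad|\Delta|\le3\sqrt N,\qquad|T|+\Delta\text{ is even}.
$$

By Chebyshev's inequality and a union bound, with probability at least $3/4$ no element of $\Omega$ is repeated and the state is typical. We consider only such samples.

*Colorings.* A coloring is a map $\sigma:\Omega\to\{\pm1\}$, extended by $\sigma(\pm)=\pm1$. It *balances* $(T,\Delta)$ if $\Delta+\sum_{a\in T}\sigma(a)=0$. For our samples, this means that each color occurs exactly $k=N/2$ times.

Put $\gamma=10\sqrt N/s\le1/4$. Draw $\theta$ uniformly from $[1/2-\gamma,1/2+\gamma]$, and then color each element $+1$ independently with probability $\theta$. For a typical state, let $\nu=(|T|-\Delta)/2$. The probability of balance is

$$
\frac{\Pr[\,|Y-1/2|\le\gamma\,]}{2\gamma(|T|+1)},\qquad Y\sim\mathrm{Beta}(\nu+1,|T|-\nu+1).
$$

Here $|EY-1/2|\le0.3\gamma$ and $\mathrm{Var}\,Y\le1/(2s)$, so the numerator is at least $1/2$. The probability of balance therefore lies between $1/(100\sqrt N)$ and $1/(10\sqrt N)$.

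Consider two typical states with $T\not\subset T'$, and take $a\in T\setminus T'$. Balance of $(T',\Delta')$ does not depend on $\sigma(a)$. Given $\theta$ and the other colors, at most one value of $\sigma(a)$ balances $(T,\Delta)$. Hence the conditional probability of balancing $(T,\Delta)$, given balance of $(T',\Delta')$, is at most $3/4$.

Draw $M$ independent colorings $\sigma_1,\dots,\sigma_M$. Write $A$ and $A'$ for the sets of indices that balance $(T,\Delta)$ and $(T',\Delta')$. There are at most $N^{8s}$ typical states, and $E|A|\ge C_1s\log N/100$. By Chernoff's bound and a union bound, for large $C_1$ we can fix the colorings so that, for all typical states,

$$
\frac{M}{200\sqrt N}\le|A|\le\frac M{\sqrt N},\qquad|A\cap A'|\le0.8|A'|\ \text{ whenever }T\not\subset T'.\tag{14}
$$

*The program.* The variables are $x,y\in\mathbf R^M$ and $z\in\mathbf R$. The domain is given by $\|(x,y)\|\le1/4$ and $0\le z\le1/2$, and the objective is $h=-z$. Set

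$$
\eta^2=2\mu M/N^{3/2}\le1/\sqrt N,\qquad\zeta=1/(N\eta).
$$

For $r=1,\dots,M$ and $e=\pm1$, use the loss

$$
\psi_{r,e}=\mathbf 1[\sigma_r(\xi)=e]-1+1/N+ey_r-\eta x_r-z .
$$

Add the loss $\psi_0=\varphi(\xi,x)-z$, where $\varphi(\pm,x)=0$ and, for $\xi\in\Omega$,

$$
\varphi(\xi,x)=\max_{(T',\Delta')\text{ typical},\ \xi\notin T'}\Big(|A'|^{-1/2}\sum_{r\in A'}(x_r-0.9\zeta)\Big)^+ .
$$

Require the CVaR of each loss to be at most zero. The losses are convex, 2-Lipschitz and in $[-2,2]$. At $(0,0,1/2)$, they are all at most $-1/4$. The map $\psi\mapsto(\psi+2)/4$ commutes with CVaR and with its usual estimator, and gives the stated normalization. We work with the unscaled losses.

*The sampled solution.* If color $e$ occurs $K_{r,e}$ times under $\sigma_r$, the corresponding sampled constraint is

$$
1/N+ey_r-\eta x_r-z\le(k-K_{r,e})^+/k.\tag{15}
$$

Take $z=0$, and choose the other variables and the multipliers as follows.

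- If $r\in A$, take $(x_r,y_r)=(\zeta,0)$. Both constraints (15) are tight. Give each the multiplier $\mu/(2N\eta^2)$.
- If $r\notin A$, let $e$ be the majority color, and take $(x_r,y_r)=(\eta,-e)/(N(1+\eta^2))$. The constraint for $e$ is tight. Give it the multiplier $\mu/(N(1+\eta^2))$. The other constraint holds because its right-hand side is at least $2/N$.

All other multipliers are zero. These choices satisfy stationarity in $x$ and $y$. The multipliers sum to at most

$$
\frac{\mu|A|}{N\eta^2}+\frac{\mu M}{N}\le1,
$$

which is the optimality condition at $z=0$. The point lies in the domain, since

$$
\|(x,y)\|^2\le|A|\zeta^2+M/N^2\le1/(\mu N)\le1/16.
$$

It remains to check the constraint for $\psi_0$. If $\xi\in T$, every state in the definition of $\varphi(\xi,x)$ has $T\not\subset T'$. By (14), the average of $x_r$ over $A'$ is then at most $(0.8+\eta^2)\zeta\le0.9\zeta$. Thus $\varphi$ vanishes on every sample. Our point satisfies all the optimality conditions, so it is the unique solution.

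*The violation.* If $\xi\in\Omega\setminus T$, the observed state is allowed in the maximum defining $\varphi$. Hence

$$
\varphi(\xi,x)\ge0.1\,\zeta\sqrt{|A|}\ge\frac1{200\sqrt{\mu N}}.
$$

This event has probability at least $s/(2N)$. Since CVaR is at least the mean, the violation is at least $s/(400N\sqrt{\mu N})$. Substituting $s$ gives (13). $\square$

For these problems, the penalty in (5) is exact with a constant $\Lambda$, so $\kappa$ is of order $1/\mu$. Theorem 3 therefore shows that (10) is tight up to logarithmic factors when $\beta=1/2$ and $C/N\le\mu\le1/\sqrt N$.

To compare with Theorem 2, take $\mu=2\varepsilon/\rho=32\varepsilon$ and $x_0=0$, and raise the true bounds to $1/2+\varepsilon$. The sampled problem in Theorem 3 is then exactly Step 3 without the taper. For small $\varepsilon$ and every even $N$ with

$$
C/\varepsilon\le N\le\frac{c}{\varepsilon^{5/2}\log(1/\varepsilon)},
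$$

the quantity (13) exceeds $\varepsilon$. For each such $N$, there is thus a problem on which the untapered procedure returns an infeasible point with probability at least $3/4$.

## 5. Conclusion

Under the assumptions of Theorem 2, optimizing subject to many CVaR constraints requires only logarithmic factors more samples than estimating one CVaR. The guarantee holds for the exact solution of a sampled convex program, and it depends on how the estimator weights the losses at the edge of the tail.

We have not obtained logarithmic dependence on $1/\delta$ for a single solve. The exact exponent for the untapered procedure also remains open: at $\beta=1/2$, our bounds place its sample size between $\varepsilon^{-5/2}$ and $\varepsilon^{-3}$, up to logarithmic factors.
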